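# No Continuous Fuzzy Methodology Stabilizes All Stabilizable Polynomial Plants with Finitely Many Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang (1992) and Kosko (1992) showed that certain fuzzy systems approximate every continuous control on a compact set. Nguyen and Kreinovich (1993) extended this to arbitrary &- and ∨-operations and defuzzification procedures, for compactly supported membership functions. These results suggest that a fuzzy controller can stabilize any plant that a continuous feedback can.

We show that this fails even for polynomial plants with one additive input. For every methodology whose output is continuous in its inputs and parameters, there is such a plant that a continuous feedback makes globally asymptotically stable, but that no finite rule base, static or dynamic, makes even locally asymptotically stable. We also construct one plant with integer coefficients that has a continuous global stabilizer but no stabilizer with a computable modulus of continuity. This plant defeats all locally Hölder or computable fuzzy systems and neural networks, whatever their real parameters. Finally, one continuous methodology provides static local stabilizers for a whole class of single-input plants exactly when these plants have local stabilizers with a common modulus of continuity, up to constant factors.

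## 1. INTRODUCTION

Universal approximation theorems [W92, K92, NK93] are the usual justification of fuzzy control. They concern finite lists of rules

$$\text{if } X_1 \text{ is } A_1^j \text{ and } \dots \text{ and } X_n \text{ is } A_n^j, \text{ then } u \text{ is } B^j \qquad (j=1,\dots,K).$$

Each term is an affine reparametrization of one basic membership function $\mu_0$. Operations $f_\&$ and $f_\vee$ combine the terms into a membership function $\mu_C(u)$, and a defuzzification procedure $D$ returns the control $D(\mu_C)$. Nguyen and Kreinovich [NK93] proved that every such *methodology* $(\mu_0,f_\&,f_\vee,D)$ with compactly supported $\mu_0$ is a universal approximator. They proposed choosing among methodologies by other criteria, stability among them.

Is there a choice that always delivers stability? Approximation does not answer this, since a small uniform error in the feedback guarantees only convergence to a neighborhood of the equilibrium. The question belongs to the *universal fuzzy controller* problem [B93, CRF01, GFWQ12]. The positive results known to us either restrict the plant, typically by assuming smooth exponential stabilizability, or settle for convergence to a neighborhood.

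We prove that no continuous methodology works for all continuously stabilizable plants, even if the plant is polynomial and the controller has arbitrarily many internal states. The proof uses only the continuity of the control signal, so it applies equally to neural networks.

Several other limits on stabilization are known. A controllable plant may have no continuous stabilizer [S99], or a Hölder stabilizer but no smooth one [Ka89]. A stable polynomial system may have no analytic Lyapunov function [AK18]. Closest to our work are the recent proofs that stability of polynomial vector fields is undecidable [Ko26, SLL26]. These rule out one algorithm for all systems, but leave open whether each continuously stabilizable plant with integer coefficients has a computable stabilizer of its own. Theorem 1 gives what is, to our knowledge, the first plant that does not.

We borrow the generation of functions by polynomial differential equations [Sh41], the use of clocks and resets in such equations [Br95], and the encoding of Diophantine equations by sines [R68]. Tests evaluated along clocks also occur in [SLL26]. The new ingredient is a plant that can approach its equilibrium only if the control changes abruptly, by amounts that tend to zero arbitrarily slowly.

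Section 2 states the results, and Section 3 proves them.

## 2. DEFINITIONS AND MAIN RESULTS

A *plant* is a system $\dot X=F(X,u)$ with $X\in\mathbb R^n$, $u\in\mathbb R$ and $F$ continuous. By a *polynomial plant* we mean one of the special form

$$\dot X=F(X)+u\,e_n,\qquad F \text{ polynomial},\quad F(0)=0,$$

where $e_n$ is the last basis vector. A *stabilizer* is a continuous feedback $u=k(X)$, defined near $0$, that makes $0$ asymptotically stable. It is *global* if it is defined everywhere and all solutions tend to $0$.

A signal $u:[0,\infty)\to\mathbb R$ *regulates* an initial state if the corresponding solution exists for all $t\ge0$ and tends to $0$. We write $Z$ for the set of states with $X_1=X_2=0$ or $X_3=X_4=0$. It is a union of two subspaces of codimension two.

A *modulus* is a nondecreasing function $\omega:(0,1]\to(0,\infty)$ with $\omega(0+)=0$. A function $f$ is *$\omega$-continuous* if, for some constant $C$,

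$$|f(a)-f(b)|\le C\omega(|a-b|)\quad\text{whenever } 0<|a-b|\le1.$$

A modulus is *effective* if some computable function $N$ on the positive integers satisfies $\omega(1/N(j))\le1/j$ for all $j$. Hölder and logarithmic moduli are effective. Every function that is computable in the sense of computable analysis has an effective modulus on each compact subset of its open domain.

**THEOREM 1.** *There is a polynomial plant with integer coefficients that has a global stabilizer, but in which no state outside $Z$ is regulated by a signal that is $\omega$-continuous for an effective $\omega$.*

With one real coefficient, effectiveness can be dropped.

**THEOREM 2.** *There is a family of polynomial plants on $\mathbb R^{11}$, depending polynomially on $\theta\in[0,1]$, with the following property. For every modulus $\omega$, some member has a global stabilizer, but no state outside $Z$ is regulated in it by an $\omega$-continuous signal.*

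We now turn to controllers. An *architecture* is a countable list of continuous real functions $\Phi(\,\cdot\,;\sigma)$ of finitely many inputs and parameters $\sigma$, each defined on an open set of input–parameter pairs. It is *effective* if each $\Phi$ has an effective modulus on each compact subset of its domain. The parameter values themselves need not be computable.

A fuzzy methodology gives one function $\Phi$ for each number of inputs and rules. Here $\sigma$ lists the shifts and scales of the terms, and $\Phi$ is defined where some rule fires. We call the methodology *continuous* if these functions form an architecture.

For example, centroid defuzzification with a compactly supported $\mu_0$ gives a continuous methodology whenever $\mu_0,f_\&,f_\vee$ are continuous. It is effective whenever they are Hölder. Gaussian weighted-average systems with product or min inference are effective architectures. So are their Takagi–Sugeno and hierarchical versions, and neural networks with a locally Hölder activation.

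A *controller* from an architecture has the form

$$u=\Phi(X,\xi;\sigma),\qquad \dot\xi=\Gamma(X,\xi).$$

Here $\sigma$ is fixed, $\xi$ has any finite dimension (zero for a static controller), and $\Gamma$ is any continuous map. The controller *stabilizes* the plant if it is defined near some point $(0,\xi_0)$ and makes this point locally asymptotically stable.

**THEOREM 3.** *(a) For every architecture, and in particular for every continuous fuzzy methodology, some polynomial plant on $\mathbb R^{11}$ has a global stabilizer but is stabilized by no controller from that architecture.*

*(b) The plant of Theorem 1 is stabilized by no controller from any effective architecture. In particular, it has no computable stabilizer.*

For static controllers, the modulus of continuity is the only obstruction.

**THEOREM 4.** *For any class $\mathcal P$ of plants, the following are equivalent:*

*(i) there is one continuous fuzzy methodology in which each plant of $\mathcal P$ is stabilized by a static finite rule base;*

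*(ii) there is one modulus $\omega$ such that each plant of $\mathcal P$ has an $\omega$-continuous stabilizer.*

## 3. PROOFS

Theorems 1 and 2 come from one construction, which we give first.

### Generated functions

Let $\tau\in[0,\pi]$, $R\ge2$, $\theta\in[0,1]$, and $\Lambda=\mathbb Z[R,1/R,\theta]$. A *generator* is a system

$$dY/d\tau=p(Y,R,\theta),\qquad Y(0)=0\in\mathbb R^d,$$

built from the empty system by finitely many of the steps below. In each step, $f$ is a polynomial over $\Lambda$ in the variables already present. Its derivative $f'$ along the system is again such a polynomial.

- **(I)** Adjoin $y$ with $y'=f$.
- **(II)** If $f=0$ at $\tau=0$, adjoin $y,\tilde y$ with $y'=f'(1+\tilde y)$ and $\tilde y'=-f'y$. Then $y=\sin f$ and $1+\tilde y=\cos f$.
- **(III)** If $f=0$ at $\tau=0$ and $f\ge0$ along the solution, adjoin $y$ with $y'=-f'(1+y)^2$. Then $1+y=1/(1+f)$.

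A function $g(\tau,R,\theta)$ is *generated* if $g=G(Y,R,\theta)$ for some generator and some polynomial $G$ over $\Lambda$.

Generators can be run side by side, so the generated functions form a ring. This ring contains $\tau$ and $\Lambda$, and it is closed under $d/d\tau$ and $\int_0^\tau$. If a generated $f$ vanishes at $\tau=0$, then $\sin f$ is generated. If also $f\ge0$, then so are $1/(1+f)$ and $\log(1+f)$.

**LEMMA 1.** *Fix a generator. For every sufficiently large integer $c$, the following hold for all $R$ and $\theta$.*

*(i) $|Y|,\ |\partial_\tau Y|,\ |\partial_RY|\le R^c$.*

*(ii) Let $0<\varepsilon\le R^{-3c}$, and let $y$ be a $C^1$ curve on $[\tau_0,\tau_1]\subset[0,\pi]$. Suppose that $|y-Y|\le\varepsilon$ at $\tau_0$, and that $|y'-p(y,R,\theta)|\le\varepsilon$ whenever $|y-Y|\le1$. Then $|y-Y|\le R^c\varepsilon$ throughout.*

*Proof.* By induction on the steps, $Y$ and $\partial_\tau Y$ are bounded by a power of $R$. So are the derivatives of $p$ of order at most two, within distance $1$ of $Y$.

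The Jacobian of $p$ along $Y$ is block triangular. Its diagonal blocks are $0$ in step (I), skew-symmetric in step (II), and $-2f'/(1+f)$ in step (III). The last has transition factor $\big((1+f(\tau_0))/(1+f(\tau_1))\big)^2$. Variation of constants, block by block, therefore bounds all transition matrices by some $R^{c_1}$. This also bounds $\partial_RY$ by a power of $R$, and proves (i).

Enlarge $c_1$ so that $\Delta=y-Y$ satisfies the linearized equation with error at most $\varepsilon+R^{c_1}|\Delta|^2$ when $|\Delta|\le1$. Take $c\ge c_1+3$. As long as $R^{c_1}|\Delta|^2\le\varepsilon$, we have

$$|\Delta|\le(1+2\pi)R^{c_1}\varepsilon\le R^c\varepsilon.$$

This implies $R^{c_1}|\Delta|^2\le R^{-3}\varepsilon$, so by continuity the condition never fails. Q.E.D.

**PROPOSITION.** *Let $g$ be generated, with $|g|\le1$. Put*

$$A_0(\tau,R)=g(\tau,R,\theta)\sin^2\tau,\qquad m(R)=\max_\tau|A_0(\tau,R)|.$$

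*There is a polynomial plant on $\mathbb R^{d+5}$ with coefficients in $\mathbb Z[\theta]$, and in $\mathbb Z$ if $p$ and $G$ do not involve $\theta$, such that the following hold for every $\theta$ with $m(R)\to0$ as $R\to\infty$.*

*(a) The plant has a global stabilizer.*

*(b) If an $\omega$-continuous signal regulates a state outside $Z$, then for some $C$ and all large $R$,*

$$m(R)\le C\max\{R^{-1/10},\,\omega(R^{-1/10})\}. \tag{1}$$

### The plant

Fix $c\ge1$ as in Lemma 1, so large that also $|\partial_\tau A_0|,|\partial_RA_0|\le R^c$. Extend $A_0$ with period $\pi$ in $\tau$. Because of the factor $\sin^2\tau$, the extension is $C^1$ with locally Lipschitz derivatives. Let $J=c+2$.

The state is $X=(x,z,v,w)\in\mathbb C\times\mathbb C\times\mathbb R^d\times\mathbb R$, so that $Z=\{x=0\}\cup\{z=0\}$. Write

$$s=|x|^2,\quad R=1/s,\quad \varphi=\arg x,\quad \psi=\arg z,\quad \zeta=R|z|^2,\quad y=R^Jv,$$

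$$A=G(y,R,\theta)\sin^2\varphi,\qquad P=(w^2-A^2\zeta)^2-4A^4\zeta^2\cos^22\psi.$$

Since $\sin^2\varphi=R(\operatorname{Im}x)^2$ and $\zeta\cos2\psi=R\operatorname{Re}(z^2)$, a power of $s$ clears all denominators in $P$. Put

$$a=s^l(\sin^2\varphi+s^{8b+2}),\qquad H=a\,s^{b+1}\big(s^NP^2-(Ls)^{N+B}\big).$$

The plant is

$$\begin{aligned}
\dot x&=(ia+H)\,x,\\
\dot z&=(i+s-|z|^2)\,z,\\
\dot v&=a\,s^Jp(R^Jv,R,\theta)-s^{l+4b}v-|v|^{2M}v,\\
\dot w&=u.
\end{aligned}\tag{2}$$

The positive integers in (2) are chosen in the following order, independently of $\theta$.

1. $N$ is such that $s^{N-1}P^2$ is a polynomial. Call its degree $d_1$.
2. $B=\max\{c+4,\,d_1+2\}$.
3. $b\ge c+1$ is large enough for Lemma 2 below.
4. $l\ge c+2$ is such that $a\,s^{J-1}p(R^Jv,R,\theta)$ is a polynomial. Call its degree $d_2$.
5. $M=d_2+l+9b+3$.
6. $L$ is sufficiently large in terms of everything else.

Then (2) is a polynomial plant with the stated coefficients.

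Informally, $x$ is a slow clock and $z$ a fast one. In each half-turn of $x$, the register $v$ is erased and recomputes $g$, so that $A\approx A_0$. The radius of $x$ can shrink only if $P$ is almost zero on average. The curve $P=0$ has corners that $w$ must follow, and these force $u$ to change abruptly by about $|A_0|$.

Let

$$\mathcal B=\{Ls\le1,\ |z|\le1,\ |v|\le1,\ |w|\le5\}.$$

For large $L$, we have $s^NP^2\le1$, $a\le s$ and $|H|\le as^{b+1}\le s/4$ on $\mathcal B$. For $x\ne0$ we have $\dot\varphi=a>0$ and

$$\frac{dR}{d\varphi}=-2R^{-b-N}\big(P^2-L^{N+B}R^{-B}\big). \tag{3}$$

Hence $|dR/d\varphi|\le2R^{-b}$ on $\mathcal B$.

Call an increase of $\varphi$ by $2\pi$ a *turn*. Let $R_0$ be any value of $R$ during a turn inside $\mathcal B$. Since $R_0\ge L$, each of the finitely many powers of $R$ used below stays within a factor $2$ of its value at $R_0$ during that turn, and

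$$|R-R_0|\le26R_0^{-b}. \tag{4}$$

If a solution with $x\neq0$ stays in $\mathcal B$ forever, then $\varphi\to\infty$. Otherwise $R$ would be bounded, so $\dot\varphi=a$ would be bounded away from zero.

**LEMMA 2.** *Consider a solution with $x\ne0$, under any control. At the end of any turn inside $\mathcal B$,*

$$|A-A_0(\varphi,R)|\le s^B\qquad\text{and}\qquad\zeta\le2.$$

*If the solution stays in $\mathcal B$ forever and $z\ne0$, then eventually $\zeta\ge1/2$.*

*Proof.* Let $R_0$ be the final value of $R$, and let $\delta=R_0^{-b}$. Write $O^*(\varepsilon)$ for a quantity bounded by $R_0^{c'}\varepsilon$, where $c'$ does not depend on $b,l,M,L$. In $\mathcal B$ we have $|y|\le R^J$, so $y$, $p$, $G$ and the first derivatives of $p$ and $G$ are $O^*(1)$. By (2), (3) and (4),

$$\frac{dy}{d\varphi}=p(y,R_0,\theta)-\Big(\lambda+\frac{|v|^{2M}}a\Big)y+O^*(\delta),\qquad
\lambda=\frac{s^{4b}}{\sin^2\varphi+s^{8b+2}}.$$

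If the final angle is within $\delta$ of $\pi\mathbb Z$, then $A$ and $A_0$ are both $O^*(\delta)$. Otherwise, shift $\varphi$ by a multiple of $\pi$ so that the final angle $\varphi_1$ lies in $[\delta,\pi-\delta]$. The turn then covers $[-\delta,\varphi_1]$.

On $[-\delta,\delta]$ we have $d|y|/d\varphi\le-\lambda|y|+O^*(1)$. The subinterval $|\varphi|\le R_0^{-4b-1}$ alone contributes at least $R_0/3$ to $\int\lambda\,d\varphi$, and $e^{-R_0/3}\le\delta$ for large $L$. Hence $y(\delta)=O^*(\delta)$. Also $Y(\delta,R_0,\theta)=O^*(\delta)$.

On $[\delta,\varphi_1]$ we have $\lambda\le2\delta^4/\sin^2\delta\le\delta$. Whenever $|y-Y(\varphi,R_0,\theta)|\le1$, we have $|v|\le s$ by the choice of $J$. At such times

$$|v|^{2M}/a\le s^{2M-l-8b-2}\le\delta.$$

For large $b$, Lemma 1(ii) therefore applies and gives $y-Y=O^*(\delta)$ at $\varphi_1$.

In both cases $A-A_0=O^*(R_0^{-b})$, which is at most $R_0^{-B}$ for large $b$. These conditions on $b$ do not involve $l$, $M$ or $L$.

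For the remaining claims, use the time $t^*=\int s\,dt$. A turn lasts at least $2\pi$ in this time, and

$$d\zeta/dt^*=2\zeta(1-\zeta-H/s),\qquad |H/s|\le1/4. \tag{5}$$

While $\zeta\ge3/2$, the quantity $1/\zeta$ grows at rate at least $1/3$. So $\zeta\le3/2$ from $t^*=2$ on. While $0<\zeta\le1/2$, we have $d\zeta/dt^*\ge\zeta/2$, which gives the last claim. Q.E.D.

### Proposition, part (a)

*The feedback.* Let $\chi:[0,\infty)\to[0,1]$ be smooth, equal to $1$ on $[0,2]$ and to $0$ on $[3,\infty)$. With $\alpha=A_0(\varphi,R)^2\zeta$ and $\beta=\alpha\cos2\psi$, put

$$\Omega=\Big(\alpha+2\sqrt{\beta^2+s^{2B}}\Big)^{1/2},\qquad W=\chi(\zeta)\chi(Ls)\,\Omega.$$

Set $W=0$ when $x=0$ or $Ls\ge3$. Then $0\le W\le4$, and $W^2\le9m(R)^2+2s^B$ wherever $W\neq0$.

Off $\{x=0\}$, the function $W(x,z)$ is $C^1$ with locally Lipschitz derivatives. Let $\dot W$ be its derivative along (2), which does not involve $u$, and set $\dot W=0$ on $\{x=0\}$. Define

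$$k=\dot W-(w-W).$$

We check that $k$ is continuous at $x=0$. Let $s\to0$ within a bounded set of states; only $\zeta\le3$ matters. Then $\dot\varphi$ and $\dot R$ are $O(s^l)$, so $\dot A_0=O(s)$. Also $\dot\zeta=\zeta\,O(s)$ and $\dot\psi=1$. Therefore

$$\dot\alpha=\sqrt\alpha\,O(s),\qquad|\dot\beta|\le|\dot\alpha|+2\alpha,\qquad \tfrac{d}{dt}s^B=s^BO(s).$$

Since $\Omega\ge\max\{\sqrt\alpha,s^{B/2}\}$, we get $\dot W=O(m(R)+s)\to0$.

Thus $k$ is continuous and $k(0)=0$. Solutions cannot enter or leave $\{x=0\}$, where $k=-w$, so they are unique. The error $\Delta=w-W$ satisfies $\dot\Delta=-\Delta$, and hence $|w(t)|\le4+|\Delta(0)|e^{-t}$.

*Entering $\mathcal B$.* Let $V=\max\{Ls,|z|^2,|v|^2\}$. If $V\ge1$ and $|w|\le w_0$, then

$$s^NP^2\le\frac CL V^{d_1+1},\qquad |a\,s^Jp|\le\frac CL V^{d_2+1},$$

where $C=C(w_0)$ does not depend on $L$. Suppose also that $V>C/L$. By the choice of $B$ and $M$, each of $Ls,|z|^2,|v|^2$ that equals $V$ then has a negative derivative. So every solution is bounded.

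Take $L>C(5)$. Once $|\Delta|\le1$, we have $|w|\le5$, and by compactness $V$ falls to $1$ in finite time if it is not there already. It never exceeds $1$ again. So from some time $t_0$ on, the solution stays in $\mathcal B$ with $|\Delta|\le1$. For initial states near $0$ we can take $t_0=0$.

*Convergence.* Suppose $x\ne0$, and consider any time at least one turn after $t_0$. Lemma 2 applies, so both cutoffs equal $1$. The last turn took time at least $R$, so $|\Delta|\le e^{-R}\le s^B$.

Substituting $A=A_0$ and $w=W$ in $P$ gives exactly $4s^{2B}$. The actual value therefore satisfies $|P|\le Cs^B$ with an absolute constant $C$. Thus $P^2\le s^B$ for large $L$, and (3) gives

$$dR/d\varphi\ge2R^{-b-N-B}.$$

So $s\to0$. By (4), applied to the first turn, $s(t)\le2s(t_0)$ for all $t\ge t_0$. Both conclusions are trivial when $x=0$. Finally,

$$\tfrac d{dt}|z|^2=2|z|^2(s-|z|^2),\qquad \tfrac d{dt}|v|\le Cs-|v|^{2M+1},\qquad |w|\le|\Delta|+W.$$

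Since $W\to0$ uniformly as $s\to0$, the other coordinates tend to $0$, and they stay small if the initial state is small. Q.E.D.

### Proposition, part (b)

Let $u$ be $\omega$-continuous with constant $C_u$, and let it regulate a state outside $Z$. Then $x$ and $z$ never vanish, and $R\to\infty$. The signal is bounded, because

$$|u(t)|\le|w(t+1)-w(t)|+C_u\omega(1).$$

From some time on, the solution lies in $\mathcal B$, with $|A-A_0|\le R^{-B}$ and $1/2\le\zeta\le2$. Constants below may depend on the plant and on $u$, but not on $R_0$.

Take a large $R_0$, and put $h=R_0^{-1/10}$ and $m=m(R_0)$. Assume, for a contradiction, that

$$m\ge4\max\{h,\ C_u\omega(h)\}. \tag{6}$$

Consider the turn that begins at the *last* time when $R=R_0$. We show that it ends with $R<R_0$, which is impossible since $R\to\infty$.

The turn contains an arc $I=\{|\varphi-\tau_0|\le R_0^{-c-1}\}$ with $|A_0(\tau_0,R_0)|=m$. By (4) and the derivative bounds on $A_0$, we have $|A|=m+O(1/R_0)$ on $I$. Since $\sin^2\tau_0\ge m\ge h$, the speed $a$ varies by at most a factor $2$ on $I$. Since $l\ge c+2$, the time spent in $I$ is at least $R_0/2$.

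**Claim.** *Over every time interval of length $\pi$ spent in $I$, we have $\int P^2dt\ge R_0^{-2}$.*

Recall that $\dot\psi=1$. After a shift of time, the interval contains $[-\pi/4,\pi/4]$ and $\cos2\psi(0)=0$. Put $\rho=m\sqrt{\zeta(0)}\in[m/2,2]$. By (5), $A^2\zeta=\rho^2+O(1/R_0)$ on this interval. Hence $P=P_0+O(1/R_0)$, where

$$P_0=(w^2-\rho^2)^2-4\rho^4\sin^22t=\rho^4(q^2-4\sin^22t),\qquad q=\frac{w^2}{\rho^2}-1\ge-1.$$

Suppose that $|P_0|\le\rho^4h^2$ on all of $[-\pi/4,\pi/4]$. Then

$$\big||q|-2|\sin2t|\big|\le h.$$

So $q$ has no zero for $h\le|t|\le\pi/4$. At $t=\pm\pi/4$ we have $|q|>1$, and hence $q>0$. It follows that

$$q(\pm h)\ge2\sin2h-h\ge2.9h,\qquad q(0)\le h.$$

On $[-h,h]$ we have $|q|\le5h<1$, so $w$ keeps its sign there. Therefore

$$|w(h)-2w(0)+w(-h)|\ge2\rho\big(\sqrt{1+2.9h}-\sqrt{1+h}\big)\ge\rho h\ge mh/2.$$

But by (6), the left side equals

$$\Big|\int_0^h\big(u(t)-u(t-h)\big)\,dt\Big|\le C_u\omega(h)\,h\le mh/4.$$

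This contradiction shows that $|P_0|>\rho^4h^2\ge h^6$ somewhere in $[-\pi/4,\pi/4]$.

Since $u$ is bounded, $P_0$ is Lipschitz in $t$, uniformly in $R_0$. Also $1/R_0=o(h^6)$. So $|P|\ge h^6/4$ on an interval of length at least a constant times $h^6$. As $h^{18}=R_0^{-1.8}$, the claim follows.

By the claim, the time average of $P^2$ over $I$ is at least $R_0^{-2}/(2\pi)$. Its average with respect to $\varphi$ is at least half of that. Thus

$$\int_IP^2\,d\varphi\ge R_0^{-c-3}/(2\pi).$$

Since $B\ge c+4$, the integral of $P^2-L^{N+B}R^{-B}$ over the whole turn is positive for large $R_0$. By (3), $R^{b+N+1}$ is smaller at the end of the turn than at its start. This is the required contradiction. So (6) fails for all large $R_0$, which gives (1). Q.E.D.

### Theorem 1

We use a theorem of Matiyasevich [M74]. There is a polynomial $Q_0$ with integer coefficients such that, for each natural number $a$, the equation

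$$Q_0(a,x_1,\dots,x_\ell)=y+4^y$$

has at most one solution in natural numbers, and no computable function of $a$ bounds the solutions.

Introducing a variable for $4^y-1$, we obtain an integer polynomial $Q$ and a set

$$S=\{n\in\mathbb N^r:\ Q(n)=0,\ 1+n_3=4^{n_2}\}$$

with two properties. Each value of $n_1$ occurs for only finitely many $n\in S$, and no computable function of $n_1$ bounds $\max_in_i$ on $S$.

Let $j=\deg Q+3$ and $E=j+4$. The following functions are generated:

$$\nu_i=R\sin^2(R^{iE}\tau)\quad(1\le i\le r),$$

$$\varpi=\int_0^\tau\frac{2R^E\,dt}{1+R^{2E}t^2},\qquad \kappa=\log(1+4R^E\tau)-\log(1+R^E\tau).$$

For $\tau\ge1/R$ we have $\varpi=\pi+O(R^{1-E})$ and $\kappa=\log4+O(R^{1-E})$. Put

$$T=Q(\nu)^2+R^{2j}\sum_i\sin^2(\varpi\nu_i)+R^4\big(\log(1+\nu_3)-\kappa\nu_2\big)^2,$$

$$g=\frac{1-\prod_i(1-\nu_i/R)}{(1+\nu_1)(1+R^2\tau T)}.$$

Then $g$ is generated without using $\theta$, and $0\le g\le1$. Its numerator lies between $\max_i\nu_i/R$ and $\sum_i\nu_i/R$.

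*We have $m(R)\to0$.* Suppose that $A_0(\tau,R)\ge\varepsilon>0$ along a sequence with $R\to\infty$. Then

$$\tau\ge\sqrt\varepsilon,\qquad \nu_1\le1/\varepsilon,\qquad \sum_i\nu_i\ge\varepsilon R,\qquad T=O(R^{-2}).$$

The sine terms of $T$ put $\nu$ within $O(R^{-j-1})$ of some $n\in\mathbb N^r$. Then $Q(n)=o(1)$, so eventually $Q(n)=0$. The last term of $T$ gives

$$\log(1+n_3)-\log 4^{n_2}=O(R^{-3}).$$

The logarithms of two distinct positive integers, one of which is at most $R+2$, differ by at least $1/(R+3)$. So eventually $n\in S$. But $n_1$ is bounded while $\sum_in_i\to\infty$, contrary to the first property of $S$.

*The convergence is not effective.* Let $n\in S$, with $R=\max_in_i$ large. Starting from $\tau_0=1$, choose successively

$$\tau_i\in[\tau_{i-1},\ \tau_{i-1}+\pi R^{-iE}]\quad\text{with}\quad\nu_i(\tau_i)=n_i.$$

Then $\tau_r\in[1,2]$ and $\tau_r-\tau_i\le2\pi R^{-(i+1)E}$, so $\nu(\tau_r)=n+O(R^{1-E})$. At this point $T=O(R^{-4})$, the numerator of $g$ is $1-o(1)$, and $\sin^2\tau_r>0.7$. Hence

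$$m(R)\ge\frac1{2(1+n_1)}. \tag{7}$$

Take the plant of the Proposition. It has a global stabilizer by part (a). Suppose that an $\omega$-continuous signal regulates a state outside $Z$, where $\omega$ is effective with computable function $N(\cdot)$. Then (1) holds with an integer $C$. Put $i=4C(1+n_1)$. If $R\ge\max\{i,N(i)\}^{10}$, the right side of (1) is at most $C/i$, which contradicts (7) once $R$ exceeds a fixed constant. So $\max_in_i$ is bounded on $S$ by a computable function of $n_1$, contrary to the second property of $S$. Q.E.D.

### Theorem 2

Apply the Proposition to

$$g=\frac1{1+R^6\big(\sin^2(R\tau)+\sin^2(\theta R\tau)\big)}.$$

Its generator has $d=6$ variables, so the plant has dimension $11$. Write $\|\cdot\|$ for the distance to the nearest integer.

If $q$ is an integer nearest to $R\tau/\pi$, then $q\le2R$ and $|\sin(R\tau)|+|\sin(\theta R\tau)|\ge2\|q\theta\|$. Hence

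$$1/g\ge(q^3\|q\theta\|)^2/32.$$

If $R\tau\le\sqrt R$, then $A_0\le\tau^2\le1/R$. Otherwise $q\ge\sqrt R/\pi-1/2$. It follows that $m(R)\to0$ whenever $q^3\|q\theta\|\to\infty$. In the other direction, taking $\tau=\pi/2$ gives

$$m(2q)\ge\frac1{1+64\pi^2(q^3\|q\theta\|)^2}\qquad(q\ge1). \tag{8}$$

Given $\omega$, we define $\theta=[0;a_1,a_2,\dots]$ by its continued fraction. The denominators $q_k$ of its convergents satisfy [Kh64]

$$\frac1{(a_{k+1}+2)q_k}<\|q_k\theta\|<\frac1{a_{k+1}q_k}\qquad(k\ge1),$$

and $\|q\theta\|\ge\|q_k\theta\|$ for $1\le q<q_{k+1}$.

Let all partial quotients be $1$, except that $a_{k_j+1}=\lceil q_{k_j}^2/j\rceil$ for $j=1,2,\dots$. Choose the indices $k_1<k_2<\dots$ successively, so large that $h_j=(2q_{k_j})^{-1/10}$ satisfies

$$\max\{h_j,\omega(h_j)\}\le j^{-3}.$$

Then $q_k^2/(a_{k+1}+2)\to\infty$, so $q^3\|q\theta\|\to\infty$, and the plant has a global stabilizer. On the other hand, $q_{k_j}^3\|q_{k_j}\theta\|\le j$, so (8) gives $m(2q_{k_j})\ge1/(1+64\pi^2j^2)$. For large $j$ this exceeds $Cj^{-3}$, whatever $C$ is. Thus (1) fails, and no $\omega$-continuous signal regulates a state outside $Z$. Q.E.D.

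### Theorem 3

Exhaust the domain of each function of the architecture by countably many compact sets, so that every compact subset lies in one of them. List the moduli of continuity of the functions on all these sets as $\omega_1,\omega_2,\dots$, and put

$$\omega(h)=h+\sum_i2^{-i}\min\{1,\omega_i(h)\}. \tag{9}$$

This is a modulus, and each $\Phi$ is $\omega$-continuous on every compact subset of its domain.

Suppose that a controller stabilizes a plant. Choose an initial point near $(0,\xi_0)$ with $X(0)\notin Z$. The resulting solution converges and stays in a compact set on which the controller is defined. It has bounded velocity, so it is Lipschitz in $t$. Since $Ch\le\sqrt h$ for small $h$, the signal $u(t)$ is $\tilde\omega$-continuous, where $\tilde\omega(h)=\omega(\sqrt h)$. This signal regulates $X(0)$.

For (a), take the plant that Theorem 2 gives for $\tilde\omega$.

For (b), use instead an effective modulus $\omega$ of $\Phi$ on the compact set above. Then $\tilde\omega$ is effective, and Theorem 1 applies. A single computable feedback is an effective architecture, which gives the last statement. Q.E.D.

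### Theorem 4

The modulus (9) shows that (i) implies (ii).

For the converse, take $\mu_0(t)=\max\{0,1-|t|\}$, the product for $f_\&$, and the maximum for $f_\vee$. We construct $D$.

For integers $n,C\ge1$, let $\mathcal K_{n,C}$ be the set of functions on $U=[-1/C,1/C]^n$ that are bounded by $C$ and are $\omega$-continuous with constant $C$. Each stabilizer in (ii) restricts to a member of some $\mathcal K_{n,C}$. By the Arzelà–Ascoli theorem, $\mathcal K_{n,C}$ is compact. It is therefore a continuous image $\gamma\mapsto k_\gamma$ of the Cantor set in $[0,1]$.

Assign distinct integers $T>C$ to the pairs $(n,C)$, and consider the following $n+2$ rules.

- In rule $i$, for $0\le i\le n$, the $j$-th antecedent is $\mu_0((X_j+2)/4)$ if $j\ne i$, and $\mu_0((X_j-2)/4)$ if $j=i$. The consequent is $\mu_0(u-T-2i)$.
- The last rule has the antecedents of rule $0$ and the consequent $\mu_0(u+T+\gamma)$.

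For $X\in U$, the function $\mu_C$ consists of $n+2$ nonoverlapping triangles. Their positions determine $T$ and $\gamma$. The ratio of the heights of triangles $i$ and $0$ is $(2+X_i)/(2-X_i)$, which determines $X_i$.

Let $\mathcal S$ be the space of nonzero, continuous, compactly supported membership functions, with the sup-norm. The map $(X,\gamma)\mapsto\mu_C$ is thus a homeomorphism onto a compact set $\mathcal E_{n,C}\subset\mathcal S$. These sets are disjoint. They form a locally finite family, since members of $\mathcal E_{n,C}$ vanish on $[1-T,T-1]$. Hence

$$D(\mu_C)=k_\gamma(X)$$

defines a continuous function on a closed subset of $\mathcal S$.

Let $I(\mu)$ be the smallest closed interval containing the support of $\mu$. The values defined so far satisfy $D(\mu)\in I(\mu)$, and the set-valued map $I$ is lower semicontinuous. By Michael's selection theorem [Mi56], $D$ extends continuously to $\mathcal S$ with $D(\mu)\in I(\mu)$ throughout. This is a defuzzification procedure in the sense of [NK93].

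Since $\mu_C$ depends continuously on inputs and parameters, the methodology is continuous. It reproduces every member of every $\mathcal K_{n,C}$ exactly, which proves (i). Q.E.D.

## 4. CONCLUSION

Every methodology of [NK93] is a universal approximator, but no continuous one is a universal stabilizer with finitely many rules, even for polynomial plants. Adding internal states, or replacing the rules by a neural network, does not help. The obstruction concerns exact convergence, and does not prevent stabilization to a prescribed neighborhood of the equilibrium.

The hypotheses of Theorem 3 cannot simply be removed. By Theorem 4 and formula (9), any countable class of continuously stabilizable plants is served by some continuous methodology. So the plant in part (a) must depend on the methodology, and part (b) is false without effectiveness. Some regularity of $D$ is also needed: without it, $\gamma$ in the last proof could index all continuous functions.

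Our theorems do not cover specific discontinuous procedures such as center-of-maximum. We have also made no attempt to reduce the dimension or degree of the plants, and the smallest dimension in which Theorem 1 holds remains open.
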